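\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Linear-Size Probabilistic Circuits Can Require Exponentially Many\\
Determinantal Point Processes, Even with Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) and probabilistic circuits (PCs) both support exact inference, and one would like to know whether either can stand in for the other. The usual objection to DPPs is that they exclude positive dependence. This objection disappears once we mix DPPs or drop the symmetry of their kernels. We prove that an exponential gap remains. We construct a distribution on $n$ binary variables that has a deterministic and decomposable PC of size $O(n)$, while any linear combination of DPPs that represents it has $2^{\Omega(n)}$ components, even with arbitrary complex weights and kernels. This is optimal up to the constant in the exponent. Combinations of $2^{o(n)}$ DPPs cannot even come within reverse KL divergence $o(n)$ of it. For exact representation, the exponential bound also holds for almost every hidden Markov model with a sufficiently large constant number of states, and for some strongly Rayleigh distributions with linear-size PCs. The proof combines the recent Euclidean pricing theorem for tensors, used as a black box, with a factorization of the determinant according to the local patterns of a permutation.
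\end{abstract}

\section{INTRODUCTION}

A \emph{tractable probabilistic model} (TPM) gives up some generality in return for exact and efficient inference. Two prominent families make this trade in unrelated ways. \emph{Probabilistic circuits} (PCs), such as sum-product networks (SPNs) and probabilistic sentential decision diagrams (PSDDs), restrict how sums and products may be nested \citep{poon,kisa}. \emph{Determinantal point processes} (DPPs) rely on cancellation inside a determinant \citep{kulesza}.

\citet{zhang20} asked whether these two sources of tractability really differ, and whether they can be unified. They proved that PSDDs, deterministic PCs and SPNs need exponential size for some DPPs, the last by way of a theorem of \citet{martens}. For the opposite direction they observed that PCs can express positive dependence and DPPs cannot.

That observation is fragile. A mixture of two DPPs can have positive dependence, and so can one DPP with a nonsymmetric kernel \citep{gartrell}. Negative mixture weights, which can make circuits exponentially smaller \citep{loconte}, leave marginals tractable as well. When \citet{zhang21} later unified the two families as probabilistic generating circuits, the model they trained was a weighted sum of determinants. So the comparison is unfinished: \emph{can a moderate number of DPPs, added and subtracted freely, represent every small PC?}

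We show that they cannot, even for PCs of linear size. There is a distribution made of independent blocks of constant size that requires $2^{\Omega(n)}$ components. Every distribution on $n$ binary variables is a mixture of $2^n$ point masses, and point masses are DPPs, so only the constant in the exponent can be improved. To our knowledge, no superpolynomial bound was known for any target with a polynomial-size PC. Nor is positive dependence the cause: the target can be strongly Rayleigh, which is the strong form of negative dependence that DPPs themselves satisfy.

Section~\ref{sec:background} introduces the models and the pricing theorem on which we rely. Section~\ref{sec:candidate} defines signed mixtures and reviews earlier work. Section~\ref{sec:barriers} proves the lower bounds, and Section~\ref{sec:perspectives} discusses their limits.

\section{BACKGROUND AND MOTIVATION}
\label{sec:background}

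We identify an assignment to binary variables $X_1,\dots,X_n$ with the set $A\subseteq[n]$ of variables equal to $1$. A distribution $P$ is described by its \emph{generating polynomial}
\[
g_P(z)=\sum_{A\subseteq[n]}P(A)\prod_{j\in A}z_j .
\]
Logarithms, including those in KL divergences, have base $2$ unless written $\ln$.

\subsection{PROBABILISTIC REPRESENTATIONS}

\subsubsection{DPPs as Polynomials}

The DPP with marginal kernel $K$ contains each set $A$ with probability $\det(K_A)$. The L-ensemble with kernel $L$ equals $A$ with probability proportional to $\det(L_A)$. With $Z=\diag(z_1,\dots,z_n)$, their generating polynomials are
\begin{equation}\label{eq:dpp}
\det(I-K+KZ)\qquad\text{and}\qquad \frac{\det(I+LZ)}{\det(I+L)} .
\end{equation}
A distribution is \emph{strongly Rayleigh} if its generating polynomial has no zero at which every $z_j$ has positive imaginary part. DPPs with symmetric kernels have this property, and it implies negative association \citep{borcea}.

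\subsubsection{Probabilistic Circuits}

A PC computes probabilities from the leaves $X_j$ and $\overline{X_j}$ by weighted sums and products. Its size is its number of edges. It is \emph{decomposable} if the children of each product mention disjoint variables, and \emph{deterministic} if every assignment makes at most one child of each sum non-zero.

Our hard example uses only a simple kind of PC. It reads the variables in order, and each node at position $j$ has the form
\begin{equation}\label{eq:node}
\theta\, X_j\cdot N_1+(1-\theta)\,\overline{X_j}\cdot N_0 ,\qquad 0\le\theta\le1,
\end{equation}
where $N_0,N_1$ are nodes at position $j+1$, or the constant $1$ if $j=n$. Such a circuit is deterministic and decomposable. It is in fact a PSDD with a right-linear vtree.

\subsubsection{Motivating Questions}

\begin{description}[noitemsep]
\item[(Q1)] Is every linear-size PC a linear combination of subexponentially many DPPs?
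\item[(Q2)] If not, are the exceptions rare, or confined to distributions with positive dependence?
\end{description}
We answer both questions in the negative.

\subsection{EUCLIDEAN PRICES}

Arbitrary weights allow arbitrary cancellation. To control it we use a tool from the recent lower bounds for general arithmetic circuits.

Fix a finite-dimensional Euclidean space. A \emph{placed tensor} is a complex array in which each index is assigned a point of the space, called its \emph{site}. Indices may share a site. A \emph{local map} applies one linear map at each site, jointly to all the indices there. A \emph{wire} of dimension $r$ between $u$ and $v$ is the $r\times r$ identity matrix, with one index at $u$ and the other at $v$.

\begin{thm}[\citet{openai}, as stated in Section 4.3 of \citet{raz}]\label{thm:price}
There is a function $H$ on placed tensors, called the price, with the following properties. It is $-\infty$ on zero tensors, finite and non-negative on the others, and $0$ on non-zero tensors with a single site. Moreover:
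\begin{enumerate}[noitemsep,label=(P\arabic*)]
\item $H(T\otimes U)=H(T)+H(U)$.
\item Local maps do not increase $H$.
\item A wire of dimension $r$ between $u$ and $v$ has price $\|u-v\|\log r$.
\item For each finite set $S$ of at least two points there is $\delta(S)>0$ such that
$H(T_1+\dots+T_s)\le\max_i H(T_i)+\delta(S)\log s$
whenever the $T_i$ have the same format and the same placement in $S$.
\item For a fixed format and placement and any real $h$, the set $\{T:H(T)\le h\}$ is Zariski closed. In particular, it is closed under limits.
\end{enumerate}
\end{thm}

Property (P5) goes back to \citet{christandl}. Informally, the price of a tensor is a lower bound on the wiring needed to produce it, when computation within a site is free.

\section{A CANDIDATE UNIFIED MODEL}
\label{sec:candidate}

In \eqref{eq:dpp}, each variable multiplies a matrix of rank at most one. This is the only feature of DPPs that our proof needs, so we make it the definition.

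\begin{defn}
A \emph{determinant of load $N$} is a polynomial
\[
\det(M_0+z_1M_1+\dots+z_nM_n),\qquad \sum_{j=1}^n\rank M_j\le N,
\]
where the $M_j$ are complex square matrices of any common size. An \emph{$(s,k)$-mixture} is a complex linear combination of $s$ determinants of load $kn$, or a coefficientwise limit of such combinations. A distribution $Q$ is an $(s,k)$-mixture if $g_Q$ is one.
\end{defn}

The components need not be distributions, or even multilinear. The definition includes the following models.
\begin{enumerate}[noitemsep,leftmargin=*]
\item A linear combination of $s$ DPPs or L-ensembles, with symmetric, nonsymmetric or complex kernels, is an $(s,1)$-mixture. The components may have any number of hidden items, since marginalizing an item sets its variable to $1$.
\item A DPP conditioned on its cardinality is an $(n+1,1)$-mixture, by interpolation in a common scaling of the variables.
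\item The SimplePGC model of \citet{zhang21} sums $s$ scalar multiples of polynomials $\det(I+L\diag(g_1,g_2,\dots))$, where the $g_i$ are multilinear in disjoint groups of at most $r$ variables. It is an $(s,2^{r-1})$-mixture, even if the groups vary between components. To see this, expand each $g_i$ into monomials and split them repeatedly using
\[
\det(M+yz\,uv^T)=\det\begin{bmatrix}M&-yu\\ zv^T&1\end{bmatrix}.
\]
A monomial of degree $d$ contributes at most $d$ to the load.
\end{enumerate}

\subsection{PCs AS SUMS OF DETERMINANTS}

Some bound on the load is necessary, because every arithmetic formula is an affine projection of a single DPP \citep{agarwal}. Earlier work has established limitations of \emph{one} determinant that reads each variable once or a few times \citep{aravind,hrubes}, and has studied approximation by one DPP \citep{anzai}.

Lower bounds for sums of restricted branching programs were obtained by \citet{bhargav} and \citet{chatterjee}, using the rank of the coefficient matrix across a partition of the variables. On our variables this rank cannot separate a target from even one DPP. A kernel made of $2\times2$ blocks that straddle a given partition attains the maximum rank, so a generic kernel attains it for all partitions at once.

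The new lower bounds for general circuits \citep[see][]{raz,zhu} imply that certain hard polynomials are not short sums of determinants. Similarly, \citet{blaeser} showed that some strongly Rayleigh distributions have no small generating circuit. Such statements do not answer (Q1), because our targets have circuits of linear size.

We do borrow from the \emph{methods} of the recent work. Bounding a price by moving the factors of a product toward their outputs is due to \citet{openai}, whose examples include grids. We place the ends of each wire at opposite points, as \citet{raz} does. \citet{zhu} collect savings from many parts of a circuit and prove bounds that depend only on a support.

The difficulty here is the cost of summation. Our target will have $\tau=\Theta(n)$ active variables, each worth only a constant amount of price. Expanding a determinant over permutations costs order $\tau\log\tau$ under (P4), which erases any saving. Our main step groups the $\tau!$ permutations into $2^{O(\tau)}$ classes and shows that the sum over an entire class is cheap.

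\section{BARRIERS TO REPRESENTING PCs WITH DPPs}
\label{sec:barriers}

\subsection{NO SMALL SIGNED MIXTURE FOR A LINEAR-SIZE PSDD}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, let $D=(2k)^C$, and let $n\ge D$. There is an explicit distribution $P$ on $n$ binary variables, with a PSDD of size at most $Dn$, such that every distribution $Q$ that is an $(s,k)$-mixture satisfies
\[
\log s+\KL(Q\,\|\,P)\ \ge\ n/D .
\]
In particular, an exact representation of $P$ requires $s\ge2^{n/D}$.
\end{thm}

The case $k=1$ answers (Q1).

\paragraph{The distribution.}
Put $\ell=625$. Let $(V,E)$ be the $626\times626$ torus grid, with $b=|V|$ vertices and $2b$ edges. Let $m\ge2$ be an integer, to be chosen below. A \emph{tile} at a vertex assigns a label in $[m]$ to each of its four edges.

A \emph{block} has one binary variable for each vertex and each tile at that vertex, so it has $B=bm^4$ variables. To sample a block, label the edges independently and uniformly, and switch on the variable of the resulting tile at each vertex. Call this distribution $\mu^*$. For $n\ge B$, let $P$ be the law of the first $n$ bits of a sequence of independent blocks.

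At each position in a block there are at most $m^{2b}$ possible prefixes. Use one node of the form \eqref{eq:node} for each prefix, and link the end of each block to the start of the next. This gives a PSDD for $P$ of size $O(m^{2b}n)$.

\paragraph{The tensor.}
There are $t=\lfloor n/B\rfloor$ complete blocks. A \emph{slot} is an element $x$ of $\X=[t]\times V$, and $v(x)$ denotes its vertex. The number of slots is
\begin{equation}\label{eq:tau}
\tau=bt\ \ge\ \frac{n}{2m^4}.
\end{equation}
Write $z_{x,a}$ for the variable of tile $a$ in slot $x$. A choice of tiles $(a_x)_{x\in\X}$ is a \emph{tiling} if, in each block, adjacent tiles agree on their common edge. On the complete blocks, $P$ is uniform over the $m^{2\tau}$ tilings.

Given a polynomial $f(z_1,\dots,z_n)$, first set the variables outside the complete blocks to $1$. Then define
\[
T_f\big((a_x)_{x\in\X}\big)=\text{the coefficient of }\prod_{x\in\X}z_{x,a_x}.
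\]
We regard each tile as four indices of dimension $m$, one for each incident edge.

To place these indices, orient the edges arbitrarily and work in $\R^E$. Let $p_{v,e}$ be the unit vector of coordinate $e$ if $v$ is the tail of $e$, and its negative if $v$ is the head. The index of slot $x$ for edge $e$ is placed at $p_{v(x),e}$. All blocks use the same sites, so the constant $\delta$ that (P4) assigns to this set of sites is absolute.

Up to a scalar, $T_{g_P}$ is a product of $2\tau$ wires of length $2$ and dimension $m$. Hence
\begin{equation}\label{eq:target}
H(T_{g_P})=4\tau\log m .
\end{equation}
Two lemmas give the theorem. The first says that, for large $m$, a determinant falls short of this price by a constant fraction.

\begin{lem}\label{lem:cheap}
If $f$ is a determinant of load $kn$, then
\[
H(T_f)\le 4\tau\log m-\frac{\tau}{2\ell^2}\big(\log m-2\log(2k)\big)+2\ell\delta\tau\log b .
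\]
\end{lem}

The second says that the price \eqref{eq:target} is nearly forced by the support.

\begin{lem}\label{lem:support}
Suppose that $T_f$ vanishes outside the tilings and is non-zero on a fraction $\rho>0$ of them. Then
\[
H(T_f)\ge4\tau\log m-\delta\log\frac{3\tau\log m}{\rho}.
\]
\end{lem}

We prove Lemma~\ref{lem:cheap} in the next subsection and Lemma~\ref{lem:support} in the appendix.

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Fix an integer $\kappa$ large enough that
\[
\frac{\kappa-2}{2\delta\ell^2}\ \ge\ 2\ell\log b+\log(3\kappa)+3 .
\]
Put $m=(2k)^\kappa$ and $\lambda=\log(2k)\ge1$. Choose the absolute constant $C$ so that $D\ge B$, $D\ge2m^4$, and the PSDD above has size at most $Dn$.

Let $f$ be an $(s,k)$-mixture. Multiplication by a scalar is a local map, so Lemma~\ref{lem:cheap}, (P4) and (P5) give
\begin{equation}\label{eq:mixture}
H(T_f)\le4\tau\log m-\delta\tau\lambda\big(\log(3\kappa)+3\big)+\delta\log s .
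\end{equation}

Now take $f=g_Q$. We may assume that $\KL(Q\|P)$ is finite. The marginal of $Q$ on the complete blocks is then supported on tilings, say on a fraction $\rho$ of them, and its probabilities are the entries of $T_f$. Marginalization does not increase KL divergence, and $P$ is uniform over tilings. Hence $\KL(Q\|P)\ge\log(1/\rho)$. Comparing \eqref{eq:mixture} with Lemma~\ref{lem:support} yields
\[
\log s+\log\frac1\rho\ \ge\ \tau\lambda\big(\log(3\kappa)+3\big)-\log(3\kappa)-\log(\tau\lambda)\ \ge\ \tau .
\]
By \eqref{eq:tau}, $\tau\ge n/D$.
\end{proof}

When $B$ divides $n$, the argument uses only that $Q(A)$ vanishes exactly when the coefficient of $\prod_{j\in A}z_j$ in $f$ does. The bound therefore survives if the absolute values of those coefficients are squared, tempered, or multiplied by an arbitrary positive function before normalizing.

\subsection{DETERMINANTS HAVE LOW PRICE}

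Producing any tensor of our format at the origin and sending its indices to their sites costs $4\tau\log m$. A term of a determinant can do better, because it arranges the slots in cycles, and each slot interacts only with its two neighbors. Every run of $\ell$ consecutive slots is pulled in some direction by its outputs. We let the cycle drift in that direction, which shortens the output wires by more than the cost of the links along the cycle.

To measure the pull, put $y_v=\sum_{e\ni v}p_{v,e}$ for $v\in V$.

\begin{lem}\label{lem:force}
For any $v_1,\dots,v_\ell\in V$, with repetitions allowed, $\|y_{v_1}+\dots+y_{v_\ell}\|\ge10$.
\end{lem}

The short proof is in the appendix. Write $\nu(v_1,\dots,v_\ell)$ for the unit vector in the direction of this sum.

\begin{proof}[Proof for Lemma~\ref{lem:cheap}]
\emph{Step 1: normal form.}
The variables that are set to $1$ can be absorbed into $M_0$. By (P5), after replacing $M_0$ with $M_0+\varepsilon I$, we may assume that $M_0$ is invertible. Split each $M_j$ into rank-one matrices and apply the identity $\det(I+UV)=\det(I+VU)$. Up to a scalar, this gives
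\[
f=\det\big(I+W\diag(z_{\iota(1)},\dots,z_{\iota(N)})\big),\qquad N\le kn .
\]
Here $W$ is a complex matrix, and $\iota(i)=(x,a)$ names the variable attached to \emph{item} $i$. Let $I_x$ be the set of items attached to slot $x$. If some $I_x$ is empty, then $T_f=0$ and we are done. Otherwise, concavity of the logarithm and \eqref{eq:tau} give
\begin{equation}\label{eq:items}
\sum_{x}\log|I_x|\le\tau\log\frac{kn}{\tau}\le\tau\big(4\log m+\log(2k)\big).
\end{equation}
Expanding $f$ into principal minors gives
\begin{equation}\label{eq:expand}
T_f\big((a_x)_x\big)=\sum_{(i_x):\ \iota(i_x)=(x,a_x)}\ \ \sum_{\sigma}\sgn(\sigma)\prod_{x}W(i_x,i_{\sigma x}),
\end{equation}
where $\sigma$ ranges over the permutations of $\X$.

\smallskip
\emph{Step 2: grouping the permutations.}
For a permutation $\sigma$, record the vertices seen near each slot along its cycle:
\[
\alpha(x)=\big(v(\sigma^jx)\big)_{-\ell<j<\ell},\qquad \beta(x)=\alpha(\sigma x).
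\]
This is the higher block coding of symbolic dynamics \citep{lind}, and it makes sense for cycles of every length. Call the pair of maps $(\alpha,\beta)$ the \emph{pattern} of $\sigma$. It is determined by $2\ell$ vertices per slot, so there are at most $b^{2\ell\tau}$ patterns.

We claim that $\sigma'$ has the same pattern as $\sigma$ if and only if $\alpha(\sigma'x)=\beta(x)$ for all $x$. Necessity is immediate. For sufficiency, the condition gives
\[
\alpha(\sigma'x)_j=\beta(x)_j=\alpha(x)_{j+1}\qquad(-\ell<j<\ell-1).
\]
Iterating forward and backward gives $\alpha(x)_j=\alpha(\sigma'^{\,j}x)_0=v(\sigma'^{\,j}x)$ for $|j|<\ell$. So $\sigma'$ has the same map $\alpha$, and hence the same map $\beta$.

Write $\sigma'=\sigma\pi$. The condition now says that $\beta(\pi x)=\beta(x)$, that is, $\pi$ permutes each fiber of $\beta$ separately. Therefore the sum over all $\sigma'$ with the pattern of $\sigma$ factorizes:
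\begin{equation}\label{eq:factor}
\sum_{\sigma'}\sgn(\sigma')\prod_xW(i_x,i_{\sigma'x})=\sgn(\sigma)\prod_{\gamma\in V^{2\ell-1}}\Delta_\gamma ,
\qquad
\Delta_\gamma=\det\big[W(i_x,i_{\sigma x'})\big]_{x,x'\in\beta^{-1}(\gamma)} .
\end{equation}
Empty determinants equal $1$. Since $\alpha(\sigma x')=\beta(x')$, the factor $\Delta_\gamma$ depends only on the items $i_x$ with $\alpha(x)=\gamma$ or $\beta(x)=\gamma$.

For Steps 3 and 4, fix $\sigma$ and let $T^\sigma$ be the part of \eqref{eq:expand} contributed by all permutations with its pattern.

\smallskip
\emph{Step 3: choosing sites.}
Give each word $\gamma=(\gamma_j)_{-\ell<j<\ell}$ the site
\[
u(\gamma)=\frac1{2\ell^2}\sum_{j=0}^{\ell-1}\nu(\gamma_{-j},\dots,\gamma_{\ell-1-j}).
\]
Its norm is at most $1/(2\ell)$, so it is not an output site. Put
\[
F_x=\sum_{j=0}^{\ell-1}y_{v(\sigma^jx)},\qquad \nu_x=\frac{F_x}{\|F_x\|},\qquad
u_x=u(\alpha(x))=\frac1{2\ell^2}\sum_{j=0}^{\ell-1}\nu_{\sigma^{-j}x}.
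\]
The difference of the sums for $u_{\sigma x}$ and $u_x$ telescopes to $\nu_{\sigma x}-\nu_{\sigma^{1-\ell}x}$. Thus
\begin{equation}\label{eq:link}
\|u_{\sigma x}-u_x\|\le1/\ell^2 .
\end{equation}
Exchanging the order of summation and applying Lemma~\ref{lem:force},
\[
\sum_x\langle u_x,y_{v(x)}\rangle=\frac1{2\ell^2}\sum_x\langle\nu_x,F_x\rangle\ge\frac{5\tau}{\ell^2}.
\]
For a unit vector $p$ we have $\|p-u\|\le(1+\|p-u\|^2)/2=1-\langle p,u\rangle+\|u\|^2/2$. Consequently,
\begin{equation}\label{eq:out}
\sum_x\sum_{e\ni v(x)}\|p_{v(x),e}-u_x\|\ \le\ 4\tau-\frac{5\tau}{\ell^2}+\frac{\tau}{2\ell^2}\ =\ \Big(4-\frac9{2\ell^2}\Big)\tau .
\end{equation}

\smallskip
\emph{Step 4: producing $T^\sigma$.}
For each slot $x$ take five wires. One carries an item $i_x\in I_x$ between $u(\alpha(x))=u_x$ and $u(\beta(x))=u_{\sigma x}$. The other four have dimension $m$ and carry the labels of a tile $a_x$ from $u_x$ to the sites $p_{v(x),e}$.

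All the arguments of the table
\[
\Delta_\gamma\cdot\prod_{x:\ \alpha(x)=\gamma}\mathbf 1\big[\iota(i_x)=(x,a_x)\big]
\]
are present at $u(\gamma)$. Contract the wire ends there against this table. If several words share a site, use the product of their tables. These contractions form a local map, and by \eqref{eq:expand} and \eqref{eq:factor} its result is $\pm T^\sigma$. Properties (P1)--(P3), together with \eqref{eq:items}, \eqref{eq:link} and \eqref{eq:out}, give
\begin{align*}
H(T^\sigma)&\le\Big(4-\frac9{2\ell^2}\Big)\tau\log m+\frac\tau{\ell^2}\big(4\log m+\log(2k)\big)\\
&=4\tau\log m-\frac\tau{2\ell^2}\big(\log m-2\log(2k)\big).
\end{align*}
Finally, $T_f$ is a sum of at most $b^{2\ell\tau}$ such tensors, one per pattern. By (P4), the summation adds at most $2\ell\delta\tau\log b$.
\end{proof}

\subsection{ALMOST ALL HMMs WITH ENOUGH STATES ARE HARD}

The distribution $P$ has hard constraints and positive correlations. Neither feature is needed for the exact lower bound. \citet{zhang20} proved that almost all L-ensembles are hard for PSDDs, and the next theorem is a counterpart in the other direction.

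By a hidden Markov model (HMM) we mean a time-homogeneous one with binary outputs. Its initial, transition and emission probabilities range over a product of simplices, which we equip with Lebesgue measure. With $h$ states, the law of its first $n$ outputs has a decomposable PC of size $O(h^2n)$.

\begin{thm}\label{thm:generic}
For every $k$ there are constants $B$, $h_0$ and $c>0$ such that none of the following distributions on $n$ variables is an $(s,k)$-mixture with $s\le2^{cn}$.
\begin{enumerate}[noitemsep]
\item The law of the first $n$ outputs of almost every HMM with $h$ states, for any $h\ge h_0$ and all $n\ge B$.
\item The product $\mu^{\otimes t}$, with $n=tB$, for almost every distribution $\mu$ on $B$ binary variables and all $t\ge1$.
\end{enumerate}
In the second item, $\mu$ can be chosen so that every $\mu^{\otimes t}$ is strongly Rayleigh and has full support.
\end{thm}

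The last assertion uses the following fact, proved in the appendix. The idea that strongly Rayleigh distributions form a set of large dimension also underlies the result of \citet{blaeser}.

\begin{lem}\label{lem:rayleigh}
For $B\ge2$, the strongly Rayleigh distributions with full support contain a non-empty open subset of the simplex of distributions on $B$ binary variables.
\end{lem}

\begin{proof}[Proof for Theorem~\ref{thm:generic}]
Keep $m$ and $B$ from the proof of Theorem~\ref{thm:main}, and put $c=1/(2m^4)$ and $h_0=Bm^{2b}$. Both families contain $P$. For the second, take $\mu=\mu^*$. For the first, let a state record an edge labeling and a position in the block, draw a new labeling after each block, and leave any extra states unreachable.

Fix $n$ and either family, and write $Q_\theta$ for its member with parameters $\theta$. If $Q_\theta$ is an $(s,k)$-mixture with $s\le2^{cn}\le2^\tau$, then \eqref{eq:mixture} puts $T_{g_{Q_\theta}}$ in the set
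\[
\{T:\ H(T)\le4\tau\log m-\delta\tau\}.
\]
This set is Zariski closed by (P5), and it omits $T_{g_P}$ by \eqref{eq:target}. So some polynomial in the tensor entries vanishes on it but not at $T_{g_P}$.

The entries of $T_{g_{Q_\theta}}$ are polynomials in $\theta$. The exceptional parameters are therefore roots of a polynomial that is not identically zero on the parameter polytope, and so they have measure zero. A countable union over $n$ proves both items.

By Lemma~\ref{lem:rayleigh}, some non-exceptional $\mu$ is strongly Rayleigh with full support. The generating polynomial of $\mu^{\otimes t}$ is a product of copies of $g_\mu$, so both properties pass to $\mu^{\otimes t}$.
\end{proof}

\section{PERSPECTIVES}
\label{sec:perspectives}

We have found three kinds of targets with linear-size PCs that require $2^{\Omega(n)}$ DPPs in any linear combination:
\begin{enumerate}[noitemsep,leftmargin=*]
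\item an explicit product of constant-size tiling distributions, even when reverse KL divergence $o(n)$ is allowed;
\item almost every HMM with a sufficiently large constant number of states;
\item certain strongly Rayleigh distributions with full support.
\end{enumerate}
Together with the theorems of \citet{zhang20}, this shows that the difference between the two families goes beyond the sign of their correlations. What limits a determinant in our proof is that every term links each item to only two others. Adding many determinants, changing their kernels, or attaching circuits on small groups of variables does not remove this limitation. In particular, SimplePGCs with bounded groups do not subsume PCs, although general generating circuits do.

\subsection{DISCUSSION AND CONCLUSION}

The results are asymptotic, and our constants are far too large to say anything about models of practical size. The approximation statement concerns $\KL(Q\|P)$ and relies on the zeros of $P$. We also do not address the questions of \citet{zhang20} about representing DPPs by decomposable PCs with negative parameters. Two problems arise directly from this work:
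\begin{enumerate}[noitemsep]
\item Does an exponential bound hold for approximation in total variation distance, with unrestricted mixture weights?
\item Does $\mu^{\otimes t}$ need exponentially many DPPs for \emph{every} $\mu$ that is not itself a $(1,1)$-mixture?
\end{enumerate}
One route to the first would be a quantitative form of (P5). A positive answer to the second would mean that, for repeated independent blocks, subexponentially many determinants never represent more than one does.

\appendix
\section{LEMMAS AND PROOFS}

\begin{proof}[Proof for Lemma~\ref{lem:force}]
A set $S\subseteq V$ with $|S|\le\ell$ contains no complete row or column of the torus. So each row or column that meets $S$ contributes at least two edges to the edge boundary $\partial S$. If $S$ meets $r$ rows and $r'$ columns, then $rr'\ge|S|$, and hence
\[
|\partial S|\ge2(r+r')\ge4\sqrt{|S|}.
\]
Let $n_v$ be the multiplicity of $v$ among $v_1,\dots,v_\ell$, and put $S_j=\{v:n_v\ge j\}$ for $j\ge1$. Then $\sum_j|S_j|=\ell$. The coordinate of $\sum_iy_{v_i}$ at the edge $\{v,w\}$ is the integer $\pm(n_v-n_w)$. Therefore
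\[
\Big\|\sum_iy_{v_i}\Big\|^2\ge\sum_{\{v,w\}\in E}|n_v-n_w|=\sum_j|\partial S_j|\ge4\sum_j\sqrt{|S_j|}\ge4\sqrt\ell=100. \qedhere
\]
\end{proof}

\citet{zhu} prove a general lower bound on prices in terms of supports, working over prime fields. For Lemma~\ref{lem:support} we give a direct argument over the complex numbers. It uses the quadratic weights of \citet{strassen} to show that the origin can learn all the labels at a vanishing cost.

\begin{proof}[Proof for Lemma~\ref{lem:support}]
Write $e^+$ and $e^-$ for the two opposite sites of an edge $e$. Group the $t$ indices at each site into one index with values in $\{0,\dots,\Lambda-1\}$, where $\Lambda=m^t$. Tilings are now vectors $a=(a_e)_{e\in E}$. The tensor $T_f$ is non-zero only when $e^+$ and $e^-$ hold the same value $a_e$ for every $e$, and $a$ lies in a set $\Omega$ of density $\rho$. Call these entries $w_a$. For any set $\Omega'$ of tilings, let $\mathbf 1_{\Omega'}$ be the tensor that is $1$ on $\Omega'$ and $0$ elsewhere. We first show that
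\begin{equation}\label{eq:subset}
H(\mathbf 1_{\Omega'})\le H(T_f)\qquad\text{for all }\Omega'\subseteq\Omega .
\end{equation}

Fix an integer $J\ge1$. For each edge $e$, adjoin to $T_f$ a wire between $e^+$ and the origin with label $0\le r_e<J$, and a wire between the origin and $e^-$ with label $0\le r'_e<J+\Lambda$. The resulting tensor has price
\begin{equation}\label{eq:catalyst}
H(T_f)+|E|\big(\log J+\log(J+\Lambda)\big).
\end{equation}
For $\varepsilon\neq0$, multiply each non-zero entry by $\prod_e\varepsilon^{(a_e+r_e-r'_e)^2}$. This is a local map, because
\[
(a_e+r_e-r'_e)^2=(a_e+r_e)^2-2a_er'_e+\big({r'_e}^{2}-2r_er'_e\big),
\]
and the three terms are known at $e^+$, at $e^-$ and at the origin, respectively. Let $\varepsilon\to0$. Exactly the entries with $r'=a+r$ remain, and by (P5) the limit has price at most \eqref{eq:catalyst}.

At the origin, apply the functional that sends $(r,r')$ to $1/w_{r'-r}$ if $r'-r\in\Omega'$, and to $0$ otherwise. At $e^-$, relabel $(a_e,r'_e)$ as $(a_e,r'_e-a_e)$, discarding labels with $r'_e-a_e\notin\{0,\dots,J-1\}$. The result is $\mathbf 1_{\Omega'}$ tensored with one wire of dimension $J$ between $e^+$ and $e^-$ for each $e$. Its price is $H(\mathbf 1_{\Omega'})+2|E|\log J$. Comparing with \eqref{eq:catalyst} and letting $J\to\infty$ proves \eqref{eq:subset}.

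Now view the tilings as the group $(\Z/\Lambda\Z)^E$, which has order $m^{2\tau}$. Take
\[
g=\Big\lfloor\frac{2\tau\ln m}{\rho}\Big\rfloor+1\le\frac{3\tau\log m}{\rho}
\]
independent uniform translates of $\Omega$. The expected number of uncovered points is at most $m^{2\tau}\exp(-\rho g)<1$, so some choice covers the group. After removing overlaps, the group is a disjoint union of at most $g$ translates of subsets of $\Omega$.

A translation permutes the labels at each site, so by \eqref{eq:subset} the indicator of each piece has price at most $H(T_f)$. These indicators sum to the indicator of all tilings, whose price is $4\tau\log m$. By (P4), $4\tau\log m\le H(T_f)+\delta\log g$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:rayleigh}]
We use the criterion of \citet[Theorem 5.6]{branden}: a non-zero real multilinear polynomial $g$ has no zero with all imaginary parts positive if and only if
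\[
\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0\quad\text{on }\R^B\text{, for all }i\ne j .
\]
Write $g(z)=\Phi\big((1,z_1),\dots,(1,z_B)\big)$ for a multilinear form $\Phi$ on $(\R^2)^B$. Fixing all arguments except the $i$th and $j$th leaves a $2\times2$ matrix, and the expression above is minus its determinant.

Let $\Phi$ be the symmetric multilinear form whose restriction to the diagonal is $F(y,z)=\prod_{j=1}^B(z+jy)$. All of its coefficients are positive. Fix $B-2$ arguments to real unit vectors. What remains is a symmetric bilinear form, and its quadratic form is a positive multiple of an iterated directional derivative of $F$.

The roots of $F$ on the projective line are real and distinct. By Rolle's theorem, differentiation in a non-zero real direction preserves this property. So the quadratic form has two distinct real roots, and its determinant is strictly negative.

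The choices of unit vectors form a compact set. Hence all these determinants stay negative, and all coefficients stay positive, for every real multilinear form close enough to $\Phi$, whether symmetric or not. Rescaling the fixed arguments does not change the sign of a determinant, so the criterion applies to all such forms. Normalizing them gives the required open set.
\end{proof}

\end{document}
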